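\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assum}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\bR}{\mathbb R}
\newcommand{\bE}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\ps}[1]{\langle #1\rangle}

\title{Log-Concave Sampling with Coordinate-Wise Step Sizes\\ and Arbitrary Non-Separable Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sampling from a $\mu$-strongly log-concave density proportional to $e^{-f-g}$ on $\bR^n$. The convex function $f$ is accessed one scalar at a time. Its gradient has coordinate-wise Lipschitz constants $\beta_i$ and global Lipschitz constant $L$. The convex function $g$ is known, and may be non-smooth, non-separable and infinite outside a convex set. Coordinate samplers have complexity $\tilde O(\sum_i\beta_i/\mu)$ when $g$ is separable. For general $g$, the corresponding bound is $\tilde O(nL/\mu)$, which can be $n$ times larger.

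We recover the coordinate-wise complexity for every $g$. From a warm start, $\tilde O(n+\sum_i\beta_i/\mu)$ partial derivatives suffice. From an arbitrary point, $\tilde O(\sum_i\beta_i/\mu+n(L/\mu)^{1/3})$ function values suffice. Both bounds are polylogarithmic in the accuracy. The main tool is an inequality that controls the fluctuations of $\nabla f$ by the deficit in the logarithmic Sobolev inequality.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

Our goal is to draw a sample from
\begin{equation}\label{eq:pb}
\pi(x)\ \propto\ \exp\big(-f(x)-g(x)\big),\qquad x\in\bR^n,
\end{equation}
where $f$ is convex and differentiable and $g$ is closed and convex. In a Bayesian inverse problem, $f$ holds the data and is expensive to access, while $g$ holds the prior and the constraints. Total variation, the nuclear norm and the indicator of a polytope are typical choices of $g$. None of them is separable.

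Let $\beta_i$ be the Lipschitz constant of $\partial_if$ along the $i$th axis and $L$ that of $\nabla f$. Let $\mu$ be the strong convexity constant, and set $S=\sum_i\beta_i$. For separable $g$, coordinate descent minimizes $f+g$ at a cost governed by $S/\mu$ partial derivatives, against $nL/\mu$ for the gradient method \cite{nesterov,rt}. The ratio $nL/S$ can be as large as $n$.

Fercoq and Bianchi \cite{fb} asked whether the long steps behind this gain are compatible with non-separable functions, and proved that they are. There is a price, however. In general their method either reads the whole gradient at each iteration, or dualizes the non-separable term, in which case its linear rate requires that term to be smooth. The methods of \cite{sega,asvrcd} read one partial derivative per iteration on average and accept any $g$, but their worst-case bounds depend on $L$.

The same question arises when one wants the distribution \eqref{eq:pb} and not only its mode. Ascolani, Lavenant and Zanella \cite{alz} proved that the Gibbs sampler contracts entropy at the rate of coordinate descent when $g$ is separable. With the coordinates scaled so that the $\beta_i$ are equal, it takes $\tilde O(S/\mu)$ updates. Separability is essential here: under the constraint $|x_1-x_2|\le a$, the Gibbs sampler becomes arbitrarily slow as $a\to0$. The complexity bounds for random coordinate Langevin methods \cite{dllw} and for the zigzag sampler \cite{luwang} assume a smooth potential.

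For general $g$, Lee, Shen and Tian \cite{lst} introduced the restricted Gaussian oracle, which plays the role of the proximity operator, and obtained the complexity $\tilde O(nL/\mu)$. With the same oracle, Liu and Chewi \cite{liuchewi} use $\tilde O(\sqrt n\,L/\mu)$ gradients, that is, $\tilde O(n^{3/2}L/\mu)$ scalars; see also \cite{dangliang}. The bounds of \cite{fmz} involve traces of Hessians, but they use full gradients and are polynomial in the inverse accuracy. For smooth, well-conditioned potentials, $n^{o(1)}$ gradients are now known to suffice \cite{openai}. We are not aware of a high-accuracy sampler for general $g$ whose number of scalar queries is governed by $S$.

\subsection{Contribution}

\begin{itemize}
\item For every convex $g$, we sample from \eqref{eq:pb} with $\tilde O(S/\mu+n(L/\mu)^{1/3})$ values of $f$, from any initial point (Theorem~\ref{th:cold}). The second term is a burn-in cost. It is smaller than the cost $n\sqrt{L/\mu}$ of locating the mode by the accelerated proximal gradient method.
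\item From a warm start, we remove this term and use only partial derivatives, taken along independent random coordinates (Theorem~\ref{th:warm}). In this regime, the bound of the separable case holds for every $g$, up to logarithms.
\item We show that the fluctuations of $\nabla f$ under any sufficiently regular law are controlled by its logarithmic Sobolev deficit, whatever $g$ is (Lemma~\ref{lem:grad}). This is the source of the exponent $1/3$.
\end{itemize}

These results count queries to $f$. Operations involving only $g$ are not counted.

\subsection{Organization of the paper}

Section~\ref{sec:algo} presents the algorithms and the theorems, with an example showing why the usual linearization at the mode forces short steps. Theorem~\ref{th:cold} is proved in Section~\ref{sec:cold} and Theorem~\ref{th:warm} in Section~\ref{sec:warm}.

\section{Sampling Algorithms}\label{sec:algo}

\subsection{Notation}

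The letters $C,c$ denote positive universal constants whose values may change from line to line. We write $\Omega$ for the interior of the domain of $g$ and $x_*$ for the minimizer of $f+g$.

For a probability density $p$, a point $y$ and $h>0$, define
\[
p_{y,h}(x)\ \propto\ p(x)\,e^{-\|x-y\|^2/(2h)} .
\]
A \emph{proximal step of size $h$ for $p$} moves from $x$ to $x^+$ by drawing $y\sim N(x,hI)$ and then $x^+\sim p_{y,h}$. It leaves $p$ invariant \cite{lst,ccsw}.

We call $\pi_{y,h}$ a \emph{local measure of width $h$}. If $p$ is such a measure, then $p_{y',\eta}$ is a local measure of width $(h^{-1}+\eta^{-1})^{-1}$. We set
\[
v(p):=\bE_p\nabla f .
\]
For $\theta\in\bR^n$, we denote by $p^\theta$ the density obtained from a local measure $p$ by replacing $f$ with $\ps{\theta,\cdot}$. Drawing from $p^\theta$ requires no query to $f$: it is one call to the restricted Gaussian oracle of $g$. We assume this oracle for all positive multiples of $g$.

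\subsection{Main algorithm}

\begin{assum}\label{hyp}
\begin{enumerate}[a)]
\item The function $f:\bR^n\to\bR$ is convex and differentiable. The function $g$ is closed, proper and convex, and $\Omega\ne\emptyset$.
\item There are $\beta_i>0$ such that $f(x+te_i)\le f(x)+t\,\partial_if(x)+\beta_it^2/2$ for all $x,t,i$.
\item The functions $f$ and $g$ are strongly convex with constants $\mu_f,\mu_g\ge0$, and $\mu:=\mu_f+\mu_g>0$.
\item The gradient of $f$ is $L$-Lipschitz, with $\mu\le L\le S:=\sum_i\beta_i$.
\end{enumerate}
\end{assum}

Under a) and b), $\nabla f$ is always $S$-Lipschitz \cite{nesterov}. So d) can be arranged by enlarging the constants if necessary.

Algorithm~\ref{alg:main} stores a gradient $\theta$, which it refreshes only rarely. Between two refreshes it calls Algorithm~\ref{alg:local}, whose cost adapts to the error in $\theta$. The parameter $\Lambda$ is a logarithmic factor.

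\begin{algorithm}[ht]
\caption{One round of the sampler}\label{alg:main}
\noindent{\bf Initialization}: Take a point $x$. Set $K=\lceil4\Lambda(L/\mu)^{1/3}\rceil$, $\eta=1/(128S)$ and $h_j=2^{j-1}\eta/K^3$. Let $J$ be the first index such that $h_J\ge L^{-1/3}\mu^{-2/3}$.

\noindent{\bf Stage $j=0,\dots,J$}: Perform $K$ times the following iteration, with $h=h_j$.
\begin{enumerate}
\item By finite differences, compute $\theta$ such that $\|\theta-\nabla f(x)\|^2\le S$.
\item Draw $y\sim N(x,hI)$ and set $p=\pi_{y,h}$.
\item If $h\le\eta$, set $x\leftarrow\textsc{Local}(p,\theta)$. Otherwise, repeat $1+\lceil4\Lambda h/\eta\rceil$ times:
\[
y'\sim N(x,\eta I),\qquad x\leftarrow\textsc{Local}(p_{y',\eta},\theta).
\]
\end{enumerate}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\textsc{Local}(p,\theta)$, for a local measure $p$ of width $w\le1/(128S)$}\label{alg:local}
\begin{enumerate}
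\item Draw $x\sim p^\theta$ and $\lceil C\Lambda\rceil$ standard Gaussian vectors $\xi$. Compute each $\ps{\nabla f(x)-\theta,\xi}$ by a finite difference, with error at most $\sqrt S$. Let $D$ be the mean of their squares plus $\Lambda S$. Set $w'=c/(\Lambda^2D)$.
\item Draw a new $x\sim p^\theta$. Repeat $N=\lceil3\Lambda(1+w/w')\rceil$ times:
\begin{itemize}
\item draw $y\sim N(x,w'I)$, set $q=p_{y,w'}$ and draw $x\sim q^\theta$;
\item $\lceil C\Lambda\rceil$ times, draw $x'\sim q^\theta$ and replace $x$ by $x'$ with probability
$\min\{1,e^{f(x)-f(x')-\ps{\theta,x-x'}}\}$.
\end{itemize}
\item Return $x$.
\end{enumerate}
\end{algorithm}

The complete method starts from a point $x_0$ with $\|x_0-x_*\|\le r$. Let $m\ge0$ be the smallest integer such that $2^m\ge\mu r^2$. We run Algorithm~\ref{alg:main} on $(f/T,g/T)$ for $T=2^m,2^{m-1},\dots,1$, dividing the constants of Assumption~\ref{hyp} by $T$. Each round starts from the output of the previous one. The method is stopped if it reaches $e^{\Lambda/2}$ evaluations.

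\begin{theorem}\label{th:cold}
Let Assumption~\ref{hyp} hold, let $0<\epsilon\le1/2$, and set $\Lambda=C_0\log\big(nS(1+\mu r^2)/(\mu\epsilon)\big)$ with $C_0$ a large universal constant. The law of the output is within $\epsilon$ of $\pi$ in total variation. The expected number of evaluations of $f$ is at most
\[
C\Lambda^9\left(\frac1\mu\sum_{i=1}^n\beta_i+n\Big(\frac L\mu\Big)^{1/3}\right).
\]
\end{theorem}

\subsection{Sampling with one partial derivative per iteration}\label{sec:coord}

A partial derivative is often much cheaper than a function value. Our second method uses nothing else. It follows a Hamiltonian flow driven by $g$ and a stored gradient $\theta$. It corrects for $\nabla f-\theta$ by reversing one coordinate of the momentum at a time. The reversals and the control variate come from the zigzag sampler \cite{bfr}. Hamiltonian motion between jumps was proposed in \cite{vanetti}.

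To define the flow, let $\tilde g\le g$ be the sum of $\frac{\mu_g}2\|\cdot\|^2$ and a Moreau envelope of $g-\frac{\mu_g}2\|\cdot\|^2$. We take the parameter of the envelope so small that
\begin{equation}\label{eq:smooth}
\int e^{-f-\tilde g}\le(1+e^{-\Lambda})\int e^{-f-g}.
\end{equation}
Once one gradient of $f$ is known, this choice requires no further query. Indeed, up to an additive constant, $f$ then lies between two known quadratics $f_-\le f_+$ of curvatures $\mu_f$ and $L$. It suffices that $\int e^{-f_-}(e^{-\tilde g}-e^{-g})\le e^{-\Lambda}\int e^{-f_+-g}$, and the left-hand side tends to zero by dominated convergence. The parameter of the envelope has no effect on the number of queries.

\begin{algorithm}[ht]
\caption{Coordinate sampler}\label{alg:coord}
\noindent{\bf Initialization}: Take $x_0,x_0'$. Set $x=x_0$, $\theta=\nabla f(x_0')$ and $s_i=\sqrt\mu+3\sqrt{\beta_i\Lambda}$. Draw $\omega_1,\dots,\omega_n$ independently from the density $\nu\propto1/\cosh$.

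\noindent{\bf Iteration}: During an exponential time of rate $2\|s\|^2$, follow
\[
\dot x_i=s_i\tanh\omega_i,\qquad \dot\omega_i=-s_i\big(\theta_i+\partial_i\tilde g(x)\big)\qquad(1\le i\le n).
\]
Then draw $i$ with probability $s_i^2/\|s\|^2$, and toss a fair coin to choose between:
\begin{itemize}
\item redrawing $\omega_i$ from $\nu$;
\item replacing $\omega_i$ by $-\omega_i$ with probability $\min\{1,\ s_i^{-1}[(\partial_if(x)-\theta_i)\tanh\omega_i]_+\}$.
\end{itemize}
{\bf Output}: The position at time $\bar t=C\Lambda/\mu$.
\end{algorithm}

\begin{theorem}\label{th:warm}
Let Assumption~\ref{hyp} hold and let $0<\epsilon\le1/2$. Suppose that $x_0$ and $x_0'$ are independent, with densities at most $M\pi$. Set $\Lambda=C_0\log(nMS/(\mu\epsilon))$ with $C_0$ a large universal constant. The law of the output of Algorithm~\ref{alg:coord} is within $\epsilon$ of $\pi$ in total variation. The expected number of partial derivatives of $f$ is at most
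\[
C\Lambda\left(n+\frac\Lambda\mu\sum_{i=1}^n\beta_i\right).
\]
\end{theorem}

\subsection{Special Cases}

\subsubsection{The case $S/\mu\ge n^{3/2}$}

Since $L\le S$, the first term in Theorem~\ref{th:cold} dominates. The complexity is then $\tilde O(S/\mu)$ from any initial point and for any $g$. When $L$ is of order $S$, this improves on $\tilde O(nL/\mu)$ by a factor $n$.

\subsubsection{Regularized least squares}

Take $f(x)=\frac12\|Ax-b\|^2$, and let $g$ be $\frac\mu2\|x\|^2$ plus any convex penalty, such as the total variation and $\ell_1$ penalty of \cite{fb}. Then $S=\|A\|_F^2$ and $L=\|A\|^2$. The bound $n\|A\|^2/\mu$ is replaced by $\|A\|_F^2/\mu+n(\|A\|^2/\mu)^{1/3}$. The weights of the penalty do not enter, except through $\log r$.

\subsection{Failure of the Linearization at the Mode}

A step of size $\eta$ that treats $f$ as $\ps{\theta,\cdot}$ is easy to correct when $\eta\|\nabla f-\theta\|^2$ is small. The customary choice is $\theta=\nabla f(x_*)$. It does not give steps of order $1/S$, even at stationarity.

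\begin{example}
Let $f(x)=\frac12(\sum_ix_i)^2$, and let $g$ be $\frac12\|x\|^2$ plus the indicator of $\bR_+^n$. Then $S=L=n$ and $x_*=0$. The potential is homogeneous of degree two on a cone, so $\bE_\pi(f+g)=n/2$. On that cone, $f+g\le(\sum_ix_i)^2$. Hence
\[
\bE_\pi\|\nabla f-\nabla f(x_*)\|^2=n\,\bE_\pi\Big(\sum_ix_i\Big)^2\ge\frac{n^2}2 .
\]
In contrast, Lemma~\ref{lem:grad} below gives $\bE_\pi\|\nabla f-v(\pi)\|^2\le n$.
\end{example}

So the right linearization uses the mean gradient. The difficulty in Theorem~\ref{th:cold} is that this mean is unknown, and that it drifts while the chain is out of equilibrium.

\section{Proof of Theorem~\ref{th:cold}}\label{sec:cold}

\subsection{Preliminary Lemmas}

For probability densities $p$ and $\rho=e^\chi p$ on $\Omega$, and $\alpha>0$, define
\[
H(\rho|p)=\bE_\rho\chi,\qquad I(\rho|p)=\bE_\rho\|\nabla\chi\|^2,\qquad
\delta_\alpha(\rho|p)=\frac{I(\rho|p)}{2\alpha}-H(\rho|p).
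\]
We call $\rho$ \emph{regular} if $\chi$ is differentiable on $\Omega$, $I(\rho|p)$ is finite, and $\chi+\frac\ell2\|\cdot\|^2$ is convex for some $\ell\ge0$.

We use three classical facts about an $\alpha$-strongly log-concave density $p$. The first two are the Talagrand and logarithmic Sobolev inequalities \cite{bl,ov},
\begin{equation}\label{eq:lsi}
\frac\alpha2W_2^2(\rho,p)\le H(\rho|p)\le\frac1{2\alpha}I(\rho|p).
\end{equation}
Thus $\delta_\alpha\ge0$ is the deficit in the second inequality. The third is due to Bobkov and G\"otze \cite{bg}: if $U$ is locally Lipschitz and $\bE_pU=0$, then
\begin{equation}\label{eq:bg}
\bE_pe^U\le\bE_pe^{\|\nabla U\|^2/\alpha}.
\end{equation}

The next lemma is proved by the Pr\'ekopa--Leindler method of Bobkov and Ledoux \cite{bl}. Parts a) and b) are close to the transport inequalities of \cite{ce}; for $g=0$, gradient concentration was used in \cite{lst20}. Part c), a relative of the HWI inequality \cite{ov}, is what we need for the burn-in.

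\begin{lemma}\label{lem:grad}
Let $p\propto e^{-f-G}$ be a probability density on $\Omega$, where $G$ is $\alpha$-strongly convex, $\alpha\ge0$. Set $b=\nabla f-v(p)$.
\begin{enumerate}[a)]
\item For all $i$ and $\lambda\in\bR$, $\bE_pe^{\lambda b_i}\le e^{\beta_i\lambda^2/2}$. In particular, $\bE_p\|b\|^2\le S$.
\item $\bE_p\exp(\|b\|^2/(4L))\le\exp(S/(2L))$.
\item If $\alpha>0$ and $\rho$ is regular, then $\bE_\rho\|b\|^2\le2S+4L\,\delta_\alpha(\rho|p)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $D_f(x,z)=f(x)-f(z)-\ps{\nabla f(z),x-z}$. Applying a coordinate step or a gradient step to the nonnegative function $D_f(\cdot,z)$ gives $D_f(x,z)\ge\gamma(x,z)$, where $\gamma$ is either of
\[
\gamma(x,z)=\frac{(b_i(x)-b_i(z))^2}{2\beta_i},\qquad
\gamma(x,z)=\frac{\|b(x)-b(z)\|^2}{2L}.
\]
Let $0<t<1$ and $z=(1-t)x+tx'$. Then
\[
(1-t)f(x)+tf(x')-f(z)=(1-t)D_f(x,z)+tD_f(x',z)\ge t(1-t)\gamma(x,x').
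\]
The Pr\'ekopa--Leindler inequality therefore yields
\begin{equation}\label{eq:pl}
(\bE_pe^\varphi)^{1-t}(\bE_pe^\psi)^t\le\bE_pe^\chi
\end{equation}
whenever, for all $x,x'\in\Omega$,
\begin{equation}\label{eq:plcond}
(1-t)\varphi(x)+t\psi(x')\le\chi(z)+t(1-t)\Big[\gamma(x,x')+\frac\alpha2\|x-x'\|^2\Big].
\end{equation}

Suppose that $A(x)+B(x')\le\gamma(x,x')$. Take $\varphi=tA$, $\psi=(1-t)B$ and $\chi=0$. By \eqref{eq:pl} and Jensen's inequality, $\bE_pe^{(1-t)B}\le e^{-(1-t)\bE_pA}$. Letting $t\to0$ gives $\bE_pe^B\le e^{-\bE_pA}$. Part a) follows with $A=-\lambda b_i-\beta_i\lambda^2/2$ and $B=\lambda b_i$. Part b) follows with $A=-\|b\|^2/(2L)$ and $B=\|b\|^2/(4L)$.

For c), write $\rho=e^\chi p$, and take $t$ so small that $\alpha_t:=(1-t)\alpha-t\ell$ is positive. By the convexity of $\chi+\frac\ell2\|\cdot\|^2$,
\[
\chi(z)+t(1-t)\frac\alpha2\|x-x'\|^2
\ge\chi(x)+t\ps{\nabla\chi(x),x'-x}+\frac{t\alpha_t}2\|x-x'\|^2
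\ge\chi(x)-\frac t{2\alpha_t}\|\nabla\chi(x)\|^2 .
\]
Moreover $\|b(x)-b(x')\|^2\ge\frac12\|b(x)\|^2-\|b(x')\|^2$. So \eqref{eq:plcond} holds with
\[
(1-t)\varphi=\chi-\frac t{2\alpha_t}\|\nabla\chi\|^2+\frac{t(1-t)}{4L}\|b\|^2,
\qquad \psi=-\frac{1-t}{2L}\|b\|^2 .
\]
We have $\bE_pe^\chi=1$. By Jensen's inequality, $\log\bE_pe^\varphi\ge\bE_\rho(\varphi-\chi)$ and $\log\bE_pe^\psi\ge-(1-t)S/(2L)$. Taking logarithms in \eqref{eq:pl} and dividing by $t$, we obtain
\[
H(\rho|p)-\frac{I(\rho|p)}{2\alpha_t}+\frac{1-t}{4L}\,\bE_\rho\|b\|^2\le\frac{(1-t)S}{2L}.
\]
It remains to let $t\to0$.
\end{proof}

We next follow the deficit along proximal steps. Estimates of the type a) and b) below, and the monotonicity of $I$, are known \cite{lst,ccsw,wibisono}. The coupling in a) is the shifting argument of \cite{ac}. We include the proofs because $p$ need not be smooth.

\begin{lemma}\label{lem:prox}
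Let $p$ be $\alpha$-strongly log-concave on $\Omega$, with $\alpha>0$. Let $x\to y\to x^+$ be a proximal step of size $h$ for $p$, with $x\sim\rho$ and $x^+\sim\rho^+$. Write $H,I$ and $H^+,I^+$ for the divergences of $\rho$ and $\rho^+$ from $p$.
\begin{enumerate}[a)]
\item $W_2(\rho^+,p)\le W_2(\rho,p)$. After $k\ge1$ steps, the relative entropy is at most $W_2^2(\rho,p)/(2kh)$.
\item If $H<\infty$, then $\rho^+$ is regular, $H-H^+\ge\frac h2I^+$ and $H^+\le H/(1+\alpha h)$.
\item If $\rho$ is regular, then $I^+\le I$, $\ \delta_\alpha(\rho^+|p)\le\delta_\alpha(\rho|p)$, and
\begin{equation}\label{eq:deficit}
\bE\,\delta_{1/h}(\rho_{y,h}|p_{y,h})\le\frac h2(I-I^+).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
a) We have $I(p_{y,h}|p_{y',h})=\|y-y'\|^2/h^2$, so \eqref{eq:lsi} gives $W_2(p_{y,h},p_{y',h})\le\|y-y'\|$. The first claim follows by using the same Gaussian vector in two chains.

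For the second claim, let $(x_l,y_l)$ be the chain, and couple $\tilde x_0\sim p$ optimally with $x_0$. For $l<k$, set
\[
\tilde y_l=y_l+\frac{k-l-1}{k-l}(\tilde x_l-x_l),
\]
and draw $(x_{l+1},\tilde x_{l+1})$ from an optimal coupling of $p_{y_l,h}$ and $p_{\tilde y_l,h}$. By induction, $\bE\|\tilde x_l-x_l\|^2\le(1-l/k)^2W_2^2(\rho,p)$, so $\tilde x_k=x_k$. The sequence $(\tilde x_l,\tilde y_l)$ evolves as the stationary chain, except that the mean of $\tilde y_l$ is shifted by $(x_l-\tilde x_l)/(k-l)$. By the chain rule, its relative entropy with respect to that chain is at most
\[
\sum_{l<k}\frac{\bE\|\tilde x_l-x_l\|^2}{2h(k-l)^2}\le\frac{W_2^2(\rho,p)}{2kh}.
\]

b) Let $u$ be the density of the law of $y$ relative to $p*N(0,hI)$, and let $H',I'$ be the corresponding divergences. Given $y$, the law of $x$ is $\rho_{y,h}$. Hence $H-H'=\bE H(\rho_{y,h}|p_{y,h})$. Differentiating the Gaussian kernel shows that $h\nabla\log u(y)$ is the difference between the means of $\rho_{y,h}$ and $p_{y,h}$. Applying \eqref{eq:lsi} to $p_{y,h}$, which is $(\alpha+1/h)$-strongly log-concave, we get
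\begin{equation}\label{eq:fwd}
\frac h2(1+\alpha h)I'\le H-H'\le\frac h{2(1+\alpha h)}I .
\end{equation}
The upper bound is for regular $\rho$, and uses $\bE I(\rho_{y,h}|p_{y,h})=I$.

Next, $\rho^+=u^+p$ with $u^+=u*N(0,hI)$. The function $u^+(x)e^{\|x\|^2/(2h)}$ is a Laplace transform, finite almost everywhere on $\Omega$. It is therefore smooth and log-convex on $\Omega$. Given $x^+$, the law of $y$ has density $u/u^+(x^+)$ relative to $N(x^+,hI)$, and its mean is $x^++h\nabla\log u^+(x^+)$. Applying \eqref{eq:lsi} to this Gaussian gives
\begin{equation}\label{eq:bwd}
\frac h2I^+\le H'-H^+\le\frac h2I'.
\end{equation}
Thus $\rho^+$ is regular, and $H-H^+\ge\frac h2I^+\ge\alpha hH^+$.

c) Inequalities \eqref{eq:fwd} and \eqref{eq:bwd} give $I^+\le I'\le I/(1+\alpha h)^2$. Adding their upper bounds,
\[
H-H^+\le\frac h2\Big[\frac1{1+\alpha h}+\frac1{(1+\alpha h)^2}\Big]I
=\frac1{2\alpha}\Big[1-\frac1{(1+\alpha h)^2}\Big]I\le\frac{I-I^+}{2\alpha}.
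\]
This says that the deficit does not increase. Finally, the left-hand side of \eqref{eq:deficit} equals $\frac h2I-(H-H')$, and $H-H'\ge\frac h2I'\ge\frac h2I^+$.
\end{proof}

\subsection{Study of Algorithm~\ref{alg:local}}

\begin{lemma}\label{lem:local}
Let $p$ be a local measure of width $w\le1/(128S)$, and set $d=\|v(p)-\theta\|$ and
\[
Q=C\Lambda^5(1+wd^2).
\]
Algorithm~\ref{alg:local} can be coupled with an exact draw from $p$ so that, outside an event of probability $Qe^{-\Lambda}$, it returns this draw and uses at most $Q$ evaluations.
\end{lemma}

\begin{proof}
We may assume $Q\le e^\Lambda$. Let $U$ be $f-\ps{\theta,\cdot}$ minus its mean under $p$, and let $V=2d^2+4S$. We have $\|\nabla U\|^2\le2d^2+2\|\nabla f-v(p)\|^2$. By \eqref{eq:bg}, Lemma~\ref{lem:grad}b) and Jensen's inequality,
\begin{equation}\label{eq:mgf}
\bE_pe^{\lambda U}\le e^{w\lambda^2V}\qquad\text{whenever }8Lw\lambda^2\le1.
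\end{equation}
Since $p^\theta/p=e^U/\bE_pe^U\le e^U$, the choice $\lambda=2$ gives
\begin{equation}\label{eq:chi}
\bE_p(p^\theta/p)^2\le e^{4wV},\qquad H(p^\theta|p)\le4wV .
\end{equation}

\emph{The estimate $D$.} Set $a=2S+16LwV+8L\Lambda$, so that $a\le d^2/4+11\Lambda S$. Lemma~\ref{lem:grad}b), the bound \eqref{eq:chi} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:tail}
p^\theta\big(\|\nabla f-v(p)\|^2>a\big)\le\exp\Big(2wV+\frac{2S-a}{8L}\Big)=e^{-\Lambda}.
\end{equation}
Outside this event, $\|\nabla f(x)-\theta\|$ lies between $d/2-\sqrt{11\Lambda S}$ and $3d/2+\sqrt{11\Lambda S}$. With probability at least $1-e^{-\Lambda}$, the root mean square of the exact Gaussian projections in Step~1 is within a factor $2$ of this norm. Hence, with probability at least $1-2e^{-\Lambda}$,
\[
c(d^2+\Lambda S)\le D\le C(d^2+\Lambda S).
\]
Fix such a $D$. The number of evaluations is at most $C\Lambda N\le C\Lambda^4(1+wD)\le Q$.

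\emph{Exact steps.} Consider $N$ exact proximal steps of size $w'$ for $p$, started from $p^\theta$. By Lemma~\ref{lem:prox}b), the final relative entropy is at most $4wVe^{-3\Lambda}\le e^{-2\Lambda}$. By Pinsker's inequality, the final law is within $e^{-\Lambda}$ of $p$.

Let $q=p_{y,w'}$ be the measure met at one of these steps. For the stationary chain, $v(q)=\bE[\nabla f(x)\mid y]$. By Jensen's inequality, $v(q)-v(p)$ then satisfies the bound of Lemma~\ref{lem:grad}b). The density of our chain relative to the stationary one is $p^\theta/p$ at the initial point. So the argument for \eqref{eq:tail} shows that $\|v(q)-v(p)\|^2\le a$, except with probability $e^{-\Lambda}$. In that case
\[
V_q:=2\|v(q)-\theta\|^2+4S\le CD .
\]

\emph{The Metropolis steps.} Choose the constant in the definition of $w'$ so that $w'\Lambda^2V_q\le1/2$. Since $4L\le V_q$, inequality \eqref{eq:mgf} applies to $q$ with $\lambda=\pm\Lambda$. With $U$ now centered under $q$, it gives $\bE_qe^{\Lambda|U|}\le4$. As $q^\theta\le e^Uq$, the set $E=\{|U|\le1\}$ has probability at least $1-Ce^{-\Lambda}$ under both $q$ and $q^\theta$.

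Conditionally on all proposals falling in $E$, the inner loop is the independence Metropolis chain with target $q(\cdot|E)$ and proposal $q^\theta(\cdot|E)$. The ratio of these densities is at most $e^2$. Each transition therefore dominates $e^{-2}q(\cdot|E)$, and contracts total variation by a factor $1-e^{-2}$. So the inner loop returns a law within $C\Lambda e^{-\Lambda}$ of $q$.

Coupling the $N$ steps successively with the exact ones, the total probability of failure is at most $3e^{-\Lambda}+C\Lambda Ne^{-\Lambda}\le Qe^{-\Lambda}$.
\end{proof}

\subsection{Study of Algorithm~\ref{alg:main}}

We first analyze an \emph{ideal round}. In it, each call to \textsc{Local} returns an exact draw, and each iteration ends by replacing $x$ with an exact draw from $p$. The successive iterates $x_k$ then form a chain of proximal steps for $\pi$. The \emph{charge} of the round is $n+1$ per iteration, plus the quantity $Q$ of Lemma~\ref{lem:local} for each call.

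\begin{proposition}\label{prop:round}
Suppose that the ideal round starts from $x_0$ with $\bE_\pi\|x-x_0\|^2\le R^2:=18n\Lambda/\mu$. Its output has relative entropy at most $5ne^{-2\Lambda}$ with respect to $\pi$. Its expected charge is at most $C\Lambda^8\big(S/\mu+n(L/\mu)^{1/3}\big)$.
\end{proposition}

\begin{proof}
Let $\rho_k$ be the law of $x_k$, and write $H_k=H(\rho_k|\pi)$ and $I_k=I(\rho_k|\pi)$. Stage $j$ begins at $k=jK$. By Lemma~\ref{lem:prox}a), $W_2(\rho_k,\pi)\le R$ for all $k$, and hence
\begin{equation}\label{eq:crude}
\bE\|x_{k+1}-x_k\|^2\le16R^2 .
\end{equation}
The same lemma gives $H_{jK}\le R^2/(2Kh_{j-1})$ for $j\ge1$.

We have $J\ge2$ and $\mu h_J\ge(\mu/L)^{1/3}\ge4\Lambda/K$. So $H_{JK}\le5n$, and the last stage multiplies the entropy by at most $(1+\mu h_J)^{-K}\le2^{-4\Lambda}$. This proves the first claim.

Let $j\ge2$. Summing $\frac h2I_{k+1}\le H_k-H_{k+1}$ over stage $j-1$, and using that $I_k$ is nonincreasing, we obtain
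\begin{equation}\label{eq:fisher}
I_{jK}\le\frac{2H_{(j-1)K}}{Kh_{j-1}}\le\frac{8R^2}{K^2h_j^2}.
\end{equation}

Consider an iteration $k$ in such a stage, with $h=h_j$ and $p=\pi_{y,h}$. Given $y$, the law of $x_k$ is $(\rho_k)_{y,h}$. Let $\delta$ be its deficit $\delta_{1/h}$ relative to $p$. By Lemma~\ref{lem:prox}c), the conditional law given $y$ of each point $x'$ produced in Step~3 has deficit at most $\delta$. Here it matters that the ideal steps do not depend on $\theta$. Lemma~\ref{lem:grad}c) and \eqref{eq:deficit} give
\[
\bE\|\nabla f(x')-v(p)\|^2\le2S+4L\,\bE\delta\le2S+2Lh(I_k-I_{k+1}),
\]
and the same bound holds for $x_k$. If $x'$ is the output of $\textsc{Local}(q,\theta)$, then $v(q)$ is the conditional expectation of $\nabla f(x')$ given the past. Therefore
\[
\bE\|v(q)-\theta\|^2\le\bE\|\nabla f(x')-\theta\|^2\le15S+12Lh(I_k-I_{k+1}).
\]
The iteration makes at most $C\Lambda(1+hS)$ calls, and their widths add up to at most $C\Lambda h$. Its expected charge is thus at most
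\[
n+1+C\Lambda^6\big[1+hS+Lh^2(I_k-I_{k+1})\big].
\]
The last term telescopes over the stage. By \eqref{eq:fisher}, the expected charge of stage $j$ is at most
\begin{equation}\label{eq:stage}
C\Lambda^6\Big(nK+Kh_jS+\frac{LR^2}{K^2}\Big).
\end{equation}

In stages $0$ and $1$, each iteration makes a single call, of width at most $1/(LK^3)$. By \eqref{eq:crude}, $\bE\|v(p)-\theta\|^2\le2S+32L^2R^2$. So \eqref{eq:stage} holds for these stages as well.

Our choice of $K$ ensures that $LR^2/K^2\le CnK$. Moreover $J\le C\Lambda$ and $\sum_jKh_j\le C\Lambda/\mu$. Summing \eqref{eq:stage} over $j$ completes the proof.
\end{proof}

\subsection{General Initial Point}

\begin{proof}[Proof of Theorem~\ref{th:cold}]
Let $\pi_T\propto e^{-(f+g)/T}$. The ratios $S/\mu$ and $L/\mu$ are the same for all $T$. Strong log-concavity gives $\bE_{\pi_T}\|x-x_*\|^2\le nT/\mu$, together with Gaussian concentration. Hence a draw from $\pi_T$ satisfies
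\begin{equation}\label{eq:ball}
\|x-x_*\|^2\le\frac T\mu\big(\sqrt n+\sqrt{2\Lambda}\big)^2\le\frac{4n\Lambda T}\mu
\end{equation}
with probability at least $1-e^{-\Lambda}$. If the output of the round at $2T$ satisfies this bound for $2T$, then Proposition~\ref{prop:round} applies to the round at $T$. It applies to the first round by the choice of $m$.

Run the ideal rounds in succession, stopping if an output violates \eqref{eq:ball}. There are at most $\Lambda$ rounds, so the expected total charge is at most
\[
B:=C\Lambda^9\big(S/\mu+n(L/\mu)^{1/3}\big).
\]
Couple the actual method with this ideal run, ignoring the evaluation limit for now. Three kinds of failure can occur.
\begin{itemize}
\item A call to \textsc{Local} fails. By Lemma~\ref{lem:local}, the total probability is at most $Be^{-\Lambda}$.
\item The last point of the loop in Step~3 differs from the exact draw from $p$. Given $(x_k,y)$, Lemma~\ref{lem:prox}a) and b) bound its relative entropy by $e^{-2\Lambda}\bE_p\|x-x_k\|^2/(2\eta)$. By \eqref{eq:crude} and Pinsker's inequality, the probability is at most $C\sqrt{n\Lambda S/\mu}\;e^{-\Lambda}$ per iteration.
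\item An output violates \eqref{eq:ball}. By Proposition~\ref{prop:round}, the probability is at most $C\sqrt n\,e^{-\Lambda}$ per round.
\end{itemize}
The total failure probability is at most $Ze^{-\Lambda}$, where $Z\ge B$ is polynomial in $n$, $S/\mu$ and $\Lambda$. When there is no failure, the two outputs agree and the number of evaluations is at most the charge.

By Markov's inequality, the charge exceeds the limit $e^{\Lambda/2}$ with probability at most $Be^{-\Lambda/2}$. The total variation error is therefore at most $CZe^{-\Lambda/2}$, which is below $\epsilon$ for $C_0$ large. The expected number of evaluations is at most $B+Ze^{-\Lambda}e^{\Lambda/2}\le B+1$.
\end{proof}

\section{Proof of Theorem~\ref{th:warm}}\label{sec:warm}

Fix $x_0'$, and with it $\theta$ and $\tilde g$. Set $F=f+\tilde g$, $\tilde\pi\propto e^{-F}$ and $\Pi=\tilde\pi\otimes\nu^{\otimes n}$. The function $F$ is $\mu$-strongly convex with Lipschitz gradient. By \eqref{eq:smooth}, $\pi\le2\tilde\pi$, and the two laws are within $e^{-\Lambda}$ in total variation. In this section, norms and inner products of functions are taken in $L^2(\Pi)$.

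\subsection{An Invariant Process}

Write $\tau_i=\tanh\omega_i$, and let $\kappa_i(x)$ be the projection of $\partial_if(x)-\theta_i$ onto $[-s_i,s_i]$. Let $\sigma_i$ change the sign of $\omega_i$. Let $P_i$ integrate $\omega_i$ against $\nu$, and set $P=P_1\cdots P_n$. Consider the process with generator
\[
\cL\psi=\sum_i s_i\Big(\tau_i\,\partial_{x_i}\psi-(\partial_iF-\kappa_i)\,\partial_{\omega_i}\psi+[\kappa_i\tau_i]_+(\psi\circ\sigma_i-\psi)\Big)+\sum_is_i^2(P_i\psi-\psi).
\]
It coincides with Algorithm~\ref{alg:coord} as long as $|\partial_if(x)-\theta_i|\le s_i$ for all $i$.

The vector field in $\cL$ is Lipschitz and preserves Lebesgue measure. Along its flow, $-\log\Pi$ changes at the bounded rate $\sum_is_i\kappa_i\tau_i$. So the flow defines a strongly continuous group on $L^2(\Pi)$, and the jumps are a bounded perturbation of it. In the forward equation for the density relative to $\Pi$, evaluated at the constant $1$, the flow contributes $\sum_is_i\kappa_i\tau_i$. The reversals contribute
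\[
\sum_is_i\big([-\kappa_i\tau_i]_+-[\kappa_i\tau_i]_+\big)=-\sum_is_i\kappa_i\tau_i .
\]
Hence $\Pi$ is invariant, with or without the last sum in $\cL$.

Let $1+u_t$ be the density of the process relative to $\Pi$, and assume that $u_0$ is bounded. Without the last sum in $\cL$, the evolution is a contraction of $L^2(\Pi)$. Consequently, in the sense of distributions,
\begin{equation}\label{eq:energy}
\frac d{dt}\|u_t\|^2\le-2\cE(u_t),\qquad \cE(u):=\sum_is_i^2\|u-P_iu\|^2 .
\end{equation}
Since $s_i^2\ge\mu$, the Efron--Stein inequality gives $\cE(u)\ge\mu\|u-Pu\|^2$.

The next lemma uses the modified energy method of Dolbeault, Mouhot and Schmeiser \cite{dms}, which was applied to such processes in \cite{adnr}. The point here is that no constant depends on $n$ or on the curvature of $\tilde g$.

\begin{lemma}\label{lem:hypo}
For all $t\ge0$, $\|u_t\|\le Ce^{-c\mu t}\|u_0\|$.
\end{lemma}

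\begin{proof}
Let $\cA=\Delta-\ps{\nabla F,\nabla}$, acting on $L^2(\tilde\pi)$. The space $C_c^\infty$ is a core for $\cA$, the spectral gap is at least $\mu$, and Bochner's identity gives
\begin{equation}\label{eq:bochner}
\sum_{i,j}\|\partial_{ij}\phi\|^2+\mu\|\nabla\phi\|^2\le\|\cA\phi\|^2\qquad(\phi\in C_c^\infty);
\end{equation}
see \cite{bgl,wielens}. The operator $B=\nabla(-\cA)^{-1}$, defined on centered functions, has norm at most $\mu^{-1/2}$.

Define the following functions of $x$:
\[
a_t=Pu_t,\qquad m_{t,i}=P(\omega_iu_t)/s_i,\qquad \tilde m_{t,i}=s_iP(\tau_iu_t).
\]
The variables $\omega_i$ and $\tau_i$ are centered, so $u_t$ may be replaced by $u_t-P_iu_t$ in the last two formulas. Using also Bessel's inequality, we get
\begin{equation}\label{eq:moments}
\|m_t\|^2\le C\cE(u_t)/\mu^2,\qquad \|\tilde m_t\|^2\le\cE(u_t),\qquad \|m_t\|^2\le C\|u_t\|^2/\mu .
\end{equation}

Let $\phi\in C_c^\infty(\bR^n)$. Dynkin's formula gives $\frac d{dt}\ps{a_t,\phi}=\ps{\tilde m_t,\nabla\phi}$. Since $\ps{a_t,\phi}=\ps{Ba_t,\nabla\phi}$, the derivative of $Ba_t$ is the orthogonal projection of $\tilde m_t$ onto the closure of the gradients. Its norm is at most $\cE(u_t)^{1/2}$.

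Now take $\psi=\sum_i\omega_i\partial_i\phi/s_i$. A direct computation gives $\cL\psi=\cA\phi+\sum_jR_j$, where
\[
R_j=s_j\sum_i\frac{\omega_i\tau_j-\mathbf 1_{i=j}}{s_i}\,\partial_{ij}\phi
+\big(\kappa_j-2[\kappa_j\tau_j]_+\,\omega_j-s_j\omega_j\big)\,\partial_j\phi .
\]
Integration by parts gives $\bE_\nu(\omega_j\tau_j)=1$. By symmetry, $2\bE_\nu([\kappa_j\tau_j]_+\omega_j)=\kappa_j$. Hence $P_jR_j=0$.

For fixed $j$, the variables $\omega_i\tau_j-\mathbf 1_{i=j}$ are orthogonal and have bounded variance. Moreover $|\kappa_j|\le s_j$ and $s_i^2\ge\mu$. With \eqref{eq:bochner}, this yields
\[
\sum_j\frac{\|R_j\|^2}{s_j^2}\le C\Big(\frac1\mu\sum_{i,j}\|\partial_{ij}\phi\|^2+\|\nabla\phi\|^2\Big)\le\frac C\mu\|\cA\phi\|^2 .
\]
By the Cauchy--Schwarz inequality,
\[
\Big|\sum_j\ps{u_t,R_j}\Big|=\Big|\sum_j\ps{u_t-P_ju_t,R_j}\Big|\le C\sqrt{\cE(u_t)/\mu}\;\|\cA\phi\| .
\]
We have $\ps{u_t,\psi}=\ps{B^\star m_t,-\cA\phi}$, and the functions $\cA\phi$ are dense among centered functions. Dynkin's formula for $\psi$ therefore shows that $B^\star m_t$ is differentiable, with
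\[
\Big\|\frac d{dt}B^\star m_t+a_t\Big\|\le C\sqrt{\cE(u_t)/\mu}.
\]

Set $\Gamma_t=\ps{m_t,Ba_t}$. Its increments are
\[
\Gamma_{t'}-\Gamma_t=\ps{B^\star m_{t'}-B^\star m_t,\,a_{t'}}+\ps{m_t,\,Ba_{t'}-Ba_t}.
\]
The two derivative bounds and \eqref{eq:moments} give
\[
\frac{d\Gamma_t}{dt}\le-\|a_t\|^2+C\sqrt{\cE(u_t)/\mu}\,\|a_t\|+\frac C\mu\cE(u_t)
\le-\frac12\|a_t\|^2+\frac C\mu\cE(u_t),
\]
and also $|\Gamma_t|\le C\|u_t\|^2/\mu$. For a small universal constant $c_1$, the quantity $\mathcal H_t=\|u_t\|^2+c_1\mu\Gamma_t$ thus lies between $\frac12\|u_t\|^2$ and $2\|u_t\|^2$. By \eqref{eq:energy},
\[
\frac{d\mathcal H_t}{dt}\le-\cE(u_t)-\frac{c_1\mu}2\|a_t\|^2\le-c\mu\|u_t\|^2\le-c\mu\mathcal H_t .
\]
Gr\"onwall's lemma concludes the proof.
\end{proof}

\subsection{Comparison with Algorithm~\ref{alg:coord}}

\begin{proof}[Proof of Theorem~\ref{th:warm}]
Call a point $x$ \emph{typical} if $|\partial_if(x)-v(\pi)_i|\le\sqrt{2\beta_i\Lambda}$ for all $i$. By Lemma~\ref{lem:grad}a), the other points have $\pi$-measure at most $2ne^{-\Lambda}$, and hence $\tilde\pi$-measure at most $(2n+1)e^{-\Lambda}$. In particular, $x_0'$ is typical except with probability $2nMe^{-\Lambda}$. Fix a typical $x_0'$.

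By independence, the initial law of the process is at most $2M\Pi$. By invariance, so is its law at every time. Its position moves at speed at most $\|s\|$. Take a grid of mesh $\sqrt\mu/(L\|s\|)$ in $[0,\bar t\,]$. If the position is typical at all grid times, then throughout the interval
\[
|\partial_if(x)-\theta_i|\le2\sqrt{2\beta_i\Lambda}+\sqrt\mu\le s_i\qquad(1\le i\le n),
\]
and the process coincides with Algorithm~\ref{alg:coord}. The probability that this fails is at most
\[
2M(2n+1)\big(2+\bar tL\|s\|/\sqrt\mu\big)e^{-\Lambda}.
\]
Since $\|s\|^2\le2n\mu+18\Lambda S$, this is at most $\epsilon/4$ for $C_0$ large.

By Lemma~\ref{lem:hypo} and the choice of $\bar t$, the position of the process at time $\bar t$ is within $C\sqrt Me^{-\Lambda}$ of $\tilde\pi$ in total variation. Adding the errors gives the accuracy claim.

The algorithm uses $n$ partial derivatives to compute $\theta$. It then uses a Poisson number of them, with mean $\bar t\|s\|^2\le C\Lambda(n+\Lambda S/\mu)$.
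\end{proof}

\section{Conclusion}

For sampling, the coordinate-wise Lipschitz constants of $\nabla f$ govern the query complexity even when $g$ is not separable. Separability is replaced by the concentration of $\nabla f$ around its mean, which holds for every convex $g$. Out of equilibrium, the logarithmic Sobolev deficit measures how far this concentration can fail.

The results leave three gaps. We have not shown that the burn-in term $n(L/\mu)^{1/3}$ is necessary, nor removed it. The guarantee with partial derivatives alone requires a warm start. Finally, the term $S/\mu$ matches the Gibbs sampler but not accelerated coordinate descent, and we make no claim that it is optimal.

\end{document}
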